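\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\oC}{\overline C}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{Duality and Dual Attainment for Martingale Transport\\ with Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

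\begin{abstract}
We study the weak martingale transport problem of Benamou--Brenier type in which the marginals after time zero are replaced by finitely many option prices. Kolesnikov, Novikova and Sokolov proved a finite-dimensional duality for one asset, one maturity, and call prices in the interior of the admissible set. We prove it for every price vector, any number of assets and maturities, arbitrary square-integrable reference measures, and continuous path-dependent payoffs of subquadratic growth. Our main result decides when the dual problem has a solution. For piecewise affine European payoffs, this happens exactly when some calibrated martingale can be kept within a bounded distance of the reference random walk. The criterion holds for one maturity with any reference measure, and for several maturities under a support condition that Gaussian references satisfy. For calls it reduces to explicit inequalities.
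\end{abstract}

\section{Introduction}

The formula of Benamou and Brenier \cite{BB} expresses the quadratic transport cost as a least action. Martingale transport, motivated by model-independent finance \cite{BHP}, has a counterpart of this formula \cite{BBHK,HT}. The martingale Benamou--Brenier (MBB) problem asks for the martingale $M=M_0+\int\sigma\,dB$ with given initial and terminal laws $\mu,\nu$ that minimizes $\E\int_0^1|\sigma_t-\mathrm{Id}|^2dt$. In static form, one maximizes $\int\MC(\pi^x,\gamma)\,\mu(dx)$ over martingale couplings $\pi$ of $\mu$ and $\nu$. Here $\gamma$ is the standard Gaussian measure and
\[
\MC(\rho,\gamma):=\sup_{q\in\Pi(\rho,\gamma)}\int y\cdot z\,q(dy,dz).
\]
The dual problem is built on the transform $\psi\mapsto(\psi^**\gamma)^*$ and leads to Bass martingales \cite{Bass}. See \cite{BBST}, and \cite{Tschiderer} for non-Gaussian $\gamma$.

A market quotes only finitely many prices. Accordingly, Kolesnikov, Novikova and Sokolov \cite{KNS} replaced $\nu$ by the constraints $\int(y-K_i)_+\,d\pi=c_i$, $1\le i\le N$. They studied the maximal value $V(c)$ of $\int\MC(\pi^x,\gamma)\,\mu(dx)-\frac12\int y^2\,d\pi$ on the real line. With
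\[
H_\lambda(u)=\sup_y\Big\{uy-\frac12y^2-\sum_i\lambda_i(y-K_i)_+\Big\},\qquad
\Psi_\lambda(a)=\int H_\lambda(a+z)\,\gamma(dz),
\]
their main theorem \cite[Theorem 3.1]{KNS} states that
\begin{equation}\label{eq:KNS}
V(c)=\inf_{\lambda\in\R^N}\Big\{\lambda\cdot c-\int\Psi_\lambda^*\,d\mu\Big\},
\end{equation}
provided that $\gamma$ is absolutely continuous and $c$ is interior to the set $\mathcal C$ of admissible prices. They also show that the infimum is then attained. Attainment matters because the optimal coupling is constructed from a minimizing $\lambda$.

Calibration to finitely many prices by duality goes back to \cite{AFHS} and was developed within semimartingale transport in \cite{GL,GLW}. The closest recent work is that of Chassagneux, Cr\'epey, Loeper and Ruelland \cite{CCLR}, who treat several assets and maturities, with bounded payoffs and bounded local characteristics. They prove that there is no duality gap at any price vector. Under additional PDE assumptions, they prove dual attainment on the relative interior of the admissible set. Marini \cite{Marini} uses a multi-period problem of the type considered here, with state-dependent references and piecewise affine constraints, to approximate a continuous-time problem, and solves it numerically by optimizing over the marginals. For other transport problems with moment constraints, dual attainment is obtained under a Slater-type condition in \cite{CMS} and under a full-support condition in \cite{DNP}. These qualification conditions are sufficient ones. Our aim is a condition that is both necessary and sufficient.

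We work with $d$ assets, $T$ maturities, and reference measures $\gamma_1,\dots,\gamma_T$. Theorem~\ref{thm:main} first extends \eqref{eq:KNS} to this setting and to continuous subquadratic path-dependent payoffs, with neither interiority nor absolute continuity. This part rests on compactness and dynamic programming. The main part concerns piecewise affine European payoffs, such as calls, puts, baskets, spreads and best-of options. It says that \emph{the dual problem has a solution if and only if some calibrated martingale $X$ can be coupled with the reference increments $Z_k\sim\gamma_k$, each independent of the past, so that}
\begin{equation}\label{eq:intro-criterion}
\max_{1\le k\le T}\big\|X_k-(X_0+Z_1+\dots+Z_k)\big\|_{L^\infty}<\infty .
\end{equation}
The martingale in \eqref{eq:intro-criterion} need not be optimal, so this is a pure feasibility condition. The measures $\mu$ and $\gamma_1$ are arbitrary, while $\gamma_2,\dots,\gamma_T$ are assumed to be unbounded in all directions. For $T=1$ we also bound a dual optimizer in terms of the payoffs and the norm in \eqref{eq:intro-criterion} alone.

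At a boundary point of $\mathcal C$, convexity does not provide a multiplier. We regularize the problem and rule out that the regularized multipliers escape to infinity, a standard scheme in noncoercive optimization \cite{AT}. The main new tool is a pointwise comparison for proximal points of piecewise affine functions (Lemma~\ref{lem:uniform}). Its proof separates scales along a finite family of subspaces, an idea familiar from $N$-body scattering \cite{Graf}. The later maturities are handled by an exact penalty argument based on Hoffman's error bound \cite{Hoffman}.

As a consequence, we determine all price vectors at which the infimum in \eqref{eq:KNS} is attained, for every $\mu$ and $\gamma$ (Corollary~\ref{cor:one}). If $\gamma$ has bounded support, it is attained on the whole of $\mathcal C$. If $\gamma$ is Gaussian, it is attained at $c\in\mathcal C$ exactly when $c_i>\int(x-K_i)_+\,\mu(dx)$ for all $i$. For Gaussian references and several maturities with common strikes, the exact condition is that all calendar spreads have positive price (Corollary~\ref{cor:many}). Butterfly spreads of zero price are allowed.

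Section~\ref{sec:prelim} sets up the problem and constructs the dual functional. Section~\ref{sec:duality} contains the main theorem, its corollaries, and examples showing that its hypotheses cannot be dropped. Section~\ref{sec:mbb} restates the Gaussian case in continuous time.

\section{Problem statement and preliminaries}\label{sec:prelim}

Fix $d,T\ge1$ and $\mu,\gamma_1,\dots,\gamma_T\in\mathcal P_2(\R^d)$. Write $m_2(\rho)=\int|x|^2\rho(dx)$ and $x_{0:k}=(x_0,\dots,x_k)$. A function $\varphi$ is \emph{subquadratic} if for every $\varepsilon>0$ there is $C_\varepsilon$ such that $|\varphi(x)|\le\varepsilon|x|^2+C_\varepsilon$ for all $x$. The payoffs of maturity $k$ form a continuous subquadratic map
\[
g_k:(\R^d)^{k+1}\to\R^{N_k},\qquad 1\le k\le T .
\]
Put $N=\sum_kN_k$, and split vectors $c,\lambda\in\R^N$ into blocks $c_k,\lambda_k\in\R^{N_k}$.

Let $\mathcal M_2(\mu)$ be the set of laws $\pi$ of square-integrable martingales $(X_0,\dots,X_T)$ with $X_0\sim\mu$. The conditional law of $X_k$ given $X_{0:k-1}=\omega$ is denoted by $\pi_k^\omega$. Set
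\[
\oC(\pi):=\Big(\int g_k\,d\pi\Big)_{k=1}^T,\qquad
J(\pi):=\sum_{k=1}^T\int\MC(\pi_k^{x_{0:k-1}},\gamma_k)\,d\pi-\frac12\int|x_T|^2\,d\pi .
\]
The admissible set is $\mathcal C:=\oC(\mathcal M_2(\mu))$, and the primal problem is
\begin{equation}\label{eq:primal}
V(c):=\sup\{J(\pi):\pi\in\mathcal M_2(\mu),\ \oC(\pi)=c\},\qquad\sup\varnothing:=-\infty .
\end{equation}

The dual functional is defined by a backward recursion. Given $\lambda\in\R^N$, let $F_T(x_{0:T})=\frac12|x_T|^2$. For $k=T,\dots,1$ and $\omega=x_{0:k-1}$, let
\begin{equation}\label{eq:recursion}
\begin{aligned}
H_k(\omega;u)&:=\sup_{y\in\R^d}\{u\cdot y-F_k(\omega,y)-\lambda_k\cdot g_k(\omega,y)\},\\
\Psi_k(\omega;a)&:=\int H_k(\omega;a+z)\,\gamma_k(dz),\\
F_{k-1}(\omega)&:=\Psi_k^*(\omega;x_{k-1})=\sup_{a\in\R^d}\{a\cdot x_{k-1}-\Psi_k(\omega;a)\}.
\end{aligned}
\end{equation}
Then
\[
D_c(\lambda):=\lambda\cdot c-\int F_0\,d\mu .
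\]
Lemma~\ref{lem:dpp} shows that all these quantities are finite. For $d=T=1$ and call payoffs, $D_c$ is the functional in \eqref{eq:KNS}.

Translating one $\gamma_k$ by a vector $m$ adds $m\cdot\int x\,\mu(dx)$ to both $J$ and $D_c$. We therefore assume that all $\gamma_k$ are centred.

It is convenient to carry the reference increments along with the martingale.

\begin{definition}
A \emph{model} is the law $Q$ of a square-integrable vector $(X_0,Z_1,X_1,\dots,Z_T,X_T)$ with the following properties, where $\F_k=\sigma(X_0,Z_1,X_1,\dots,Z_k,X_k)$. The process $X$ is an $(\F_k)$-martingale with $X_0\sim\mu$, and each $Z_k$ has law $\gamma_k$ and is independent of $\F_{k-1}$. We put
\[
\eta_k:=X_k-X_{k-1}-Z_k,\qquad I(Q):=\frac12\sum_{k=1}^T\E_Q|\eta_k|^2,\qquad
\oC(Q):=\big(\E_Q\,g_k(X_{0:k})\big)_{k=1}^T .
\]
The model is \emph{calibrated} if $\oC(Q)=c$, and \emph{optimal} if it minimizes $I$ among calibrated models. It has \emph{bounded deviation} if all $\eta_k$ belong to $L^\infty(Q)$, that is, if \eqref{eq:intro-criterion} holds.
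\end{definition}

Put $\kappa:=\frac12\sum_km_2(\gamma_k)-\frac12m_2(\mu)$. The next lemma adapts \cite[Lemmas 2.3 and 3.2]{KNS}.

\begin{lemma}\label{lem:models}
\begin{enumerate}[label={\rm(\roman*)}]
\item For $\pi\in\mathcal M_2(\mu)$ we have $J(\pi)=\kappa-\min I(Q)$, where the minimum is over the models with $X\sim\pi$. Hence $V(c)=\kappa-\inf\{I(Q):\oC(Q)=c\}$.
\item The set of models is convex. Every sequence of models with $\sup_nI(Q^n)<\infty$ has a subsequence that converges weakly to a model $Q$, and along it $\oC(Q^n)\to\oC(Q)$ and $I(Q)\le\liminf I(Q^n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expanding the squares gives $\kappa-I(Q)=\E_Q[\sum_kX_k\cdot Z_k-\frac12|X_T|^2]$. Given $X_{0:k-1}=\omega$, the law of $(X_k,Z_k)$ is a coupling of $\pi_k^\omega$ and $\gamma_k$. Thus $\kappa-I(Q)\le J(\pi)$. Conversely, optimal couplings for the quadratic cost can be chosen measurably in $\omega$ \cite[Corollary 5.22]{Villani}. Drawing the pairs $(X_k,Z_k)$ successively from these couplings gives a model for which equality holds.

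(ii) Apart from square integrability and $X_0\sim\mu$, models are characterized by the linear identities
\[
\E[\phi\,(X_k-X_{k-1})]=0,\qquad \E[\phi\,\psi(Z_k)]=\E[\phi]\int\psi\,d\gamma_k ,
\]
where $\psi\in C_b(\R^d)$ and $\phi$ is a bounded continuous function of the coordinates up to time $k-1$. This gives convexity. Since $X_k=X_0+\sum_{j\le k}(Z_j+\eta_j)$, a bound on $I(Q^n)$ bounds the second moments of $Q^n$. The sequence is therefore tight, and subquadratic functions are uniformly integrable along it. Along a weakly convergent subsequence, the identities above and the prices pass to the limit. Finally, $I$ is the integral of a nonnegative continuous function, so it is lower semicontinuous.
\end{proof}

We shall use an elementary selection principle. Let $(\Phi_i)$ be any family of real upper semicontinuous functions on a Euclidean space, and suppose that $\Phi=\inf_i\Phi_i$ is finite. For rational $t$, the open cover $\{\Phi<t\}=\bigcup_i\{\Phi_i<t\}$ has a countable subcover. Hence $\Phi$ is the infimum of a countable subfamily. Choosing the first index in this subfamily with $\Phi_i(x)<\Phi(x)+\varepsilon$ gives a Borel, countably valued, $\varepsilon$-optimal selection.

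For a centred $\gamma\in\mathcal P_2(\R^d)$, let $\mathcal A_\gamma$ be the set of laws of square-integrable pairs $(\eta,Z)$ with $\E\eta=0$ and $Z\sim\gamma$. The following one-step formula extends \cite[Lemma 3.5]{KNS}; compare \cite{BBST,Tschiderer}.

\begin{lemma}\label{lem:step}
Let $\varphi:\R^d\to\R$ be Borel and subquadratic. Put $H=(\frac12|\cdot|^2+\varphi)^*$ and $\Psi(a)=\int H(a+z)\,\gamma(dz)$. Then $H$, $\Psi$ and $\Psi^*$ are finite, and for every $x\in\R^d$
\begin{equation}\label{eq:step}
\inf_{q\in\mathcal A_\gamma}\E_q\Big[\frac12|\eta|^2+\varphi(x+Z+\eta)\Big]=\Psi^*(x)-\frac12|x|^2+\frac12m_2(\gamma).
\end{equation}
If $q$ attains the infimum and $a\in\partial\Psi^*(x)$, then $q$-almost surely the point $Y=x+Z+\eta$ minimizes $y\mapsto\frac12|y-a-Z|^2+\varphi(y)$.
\end{lemma}

\begin{proof}
Choose $C$ with $\varphi\ge-\frac14|\cdot|^2-C$. Then $-\varphi(0)\le H(u)\le|u|^2+C$. Moreover, for $\varepsilon\le1$, every $\varepsilon$-maximizer $y$ in the definition of $H(u)$ satisfies $|y|\le C'(1+|u|)$. Let
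\[
p(x):=\inf\Big\{\E\Big[\frac12|Y|^2+\varphi(Y)-Y\cdot Z\Big]:\ Y\in L^2,\ \E Y=x,\ Z\sim\gamma\Big\}.
\]
The left side of \eqref{eq:step} equals $p(x)-\frac12|x|^2+\frac12m_2(\gamma)$. We have $-\Psi(0)\le p<\infty$, and $p$ is convex because the laws of $(Y,Z)$ can be mixed. Next,
\[
p^*(a)=\sup_{Y\in L^2,\ Z\sim\gamma}\E\Big[(a+Z)\cdot Y-\frac12|Y|^2-\varphi(Y)\Big]=\Psi(a).
\]
Here ``$\le$'' is the definition of $H$. For ``$\ge$'', take $Y=y(a+Z)$, where $y(\cdot)$ is a Borel selection of $\varepsilon$-maximizers. Therefore $p=p^{**}=\Psi^*$, which proves \eqref{eq:step}. If $q$ is optimal and $a\in\partial p(x)$, then
\[
\E_q\Big[(a+Z)\cdot Y-\frac12|Y|^2-\varphi(Y)\Big]=a\cdot x-p(x)=\E_qH(a+Z).
\]
So $Y$ almost surely attains the supremum defining $H(a+Z)$, which is the last assertion.
\end{proof}

We call the payoffs \emph{European} if each $g_k$ depends only on $x_k$. In that case $F_k$ depends only on $x_k$, and $H_k,\Psi_k$ do not depend on $\omega$. In general, put
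\[
v_k:=F_k-\frac12|x_k|^2+\frac12\sum_{j>k}m_2(\gamma_j),\qquad\varphi_k:=\lambda_k\cdot g_k+v_k .
\]

\begin{lemma}\label{lem:dpp}
For every $\lambda\in\R^N$ the functions $v_k$ are upper semicontinuous and subquadratic, and
\begin{equation}\label{eq:lagrange}
D_c(\lambda)=\kappa-\inf_Q\big\{I(Q)+\lambda\cdot(\oC(Q)-c)\big\},
\end{equation}
where $Q$ ranges over all models. For European payoffs, the following also hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\Lip v_k\le\sum_{j>k}\Lip(\lambda_j\cdot g_j)$.
\item Let $a_k(x)$ be the element of least norm in $\partial\Psi_k^*(x)$. If $Q$ attains the infimum in \eqref{eq:lagrange}, then $Q$-almost surely
\begin{equation}\label{eq:prox}
X_k\ \text{ minimizes }\ y\mapsto\frac12|y-a_k(X_{k-1})-Z_k|^2+\varphi_k(y),\qquad1\le k\le T .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $v_T=0$. Suppose that $v_k$ is upper semicontinuous and subquadratic. For $q\in\mathcal A_{\gamma_k}$ and $\omega=x_{0:k-1}$ set
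\[
\Phi^k_q(\omega):=\E_q\Big[\frac12|\eta|^2+\varphi_k(\omega,x_{k-1}+Z+\eta)\Big].
\]
Lemma~\ref{lem:step}, applied to $\varphi_k(\omega,\cdot)$, shows that the quantities in \eqref{eq:recursion} are finite and that $v_{k-1}=\inf_q\Phi_q^k$. By Fatou's lemma each $\Phi_q^k$ is upper semicontinuous, and hence so is $v_{k-1}$. For $\varepsilon\le\frac14$, subquadratic growth of $\varphi_k$ gives
\begin{equation}\label{eq:coercive}
\frac14\E_q|\eta|^2-\varepsilon|\omega|^2-C_\varepsilon\le\Phi_q^k(\omega)\le\frac34\E_q|\eta|^2+\varepsilon|\omega|^2+C_\varepsilon .
\end{equation}
Since $\eta=0$ is allowed, $v_{k-1}$ is subquadratic. In the European case $\Lip\Phi_q^k\le\Lip\varphi_k$ for every $q$, and (i) follows by induction.

Let $Q$ be a model, and let $q_k\in\mathcal A_{\gamma_k}$ be the conditional law of $(\eta_k,Z_k)$ given $\F_{k-1}$. By telescoping,
\[
I(Q)+\lambda\cdot\oC(Q)-\int v_0\,d\mu=\sum_{k=1}^T\E_Q\big[\Phi^k_{q_k}(X_{0:k-1})-v_{k-1}(X_{0:k-1})\big]\ge0 .
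\]
The sum is at most $T\varepsilon$ if each $q_k$ is chosen as a Borel $\varepsilon$-optimal function of $X_{0:k-1}$. By \eqref{eq:coercive}, such a choice satisfies $\E_{q_k}|\eta|^2\le C(1+|X_{0:k-1}|^2)$, so it does define a model. Thus $\inf_Q\{I(Q)+\lambda\cdot\oC(Q)\}=\int v_0\,d\mu=\kappa+\int F_0\,d\mu$, which is \eqref{eq:lagrange}. If $Q$ attains the infimum, then each $q_k$ is almost surely optimal, and Lemma~\ref{lem:step} gives (ii).
\end{proof}

The attainment criterion involves two more notions.

\begin{definition}
A continuous map $g$ on $\R^d$ is \emph{piecewise affine} if $\R^d$ is a finite union of closed convex polyhedra on each of which $g$ is affine. A probability measure $\rho$ on $\R^d$ is \emph{unbounded in all directions} if $\rho(p+\Gamma)>0$ for every $p\in\R^d$ and every nonempty open convex cone $\Gamma$.
\end{definition}

A piecewise affine map $g$ is Lipschitz. Let $\{\mathbf n_i\cdot y=\tau_i\}$ be the finitely many hyperplanes that define its polyhedra. The \emph{cells} of $g$ are the nonempty level sets of the map $y\mapsto(\operatorname{sign}(\mathbf n_i\cdot y-\tau_i))_i$, with signs in $\{-1,0,1\}$. They form a finite partition of $\R^d$ into relatively open convex sets, and $g$ is affine on the closure of each cell.

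Measures of full support are unbounded in all directions. For $d=1$ the condition means that the support is unbounded above and below. We shall use the following fact:
\begin{equation}\label{eq:stable}
\text{if $Y-Z\in L^\infty$ and $\Law(Z)$ is unbounded in all directions, then so is $\Law(Y)$.}
\end{equation}
Indeed, choose $e$ such that $\Gamma$ contains the closed ball with centre $e$ and radius $\|Y-Z\|_\infty$. Then $Z\in p+e+\Gamma$ implies $Y\in p+\Gamma$.

\section{Duality theorem}\label{sec:duality}

\begin{theorem}\label{thm:main}
\begin{enumerate}[label={\rm(\roman*)}]
\item For every $c\in\R^N$,
\begin{equation}\label{eq:duality}
V(c)=\inf_{\lambda\in\R^N}D_c(\lambda).
\end{equation}
If $c\in\mathcal C$, an optimal model exists and the supremum in \eqref{eq:primal} is attained.

\item Let the payoffs be European and piecewise affine, and let $\gamma_2,\dots,\gamma_T$ be unbounded in all directions. For $c\in\mathcal C$ the following are equivalent:
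\begin{enumerate}[label={\rm(\alph*)}]
\item the infimum in \eqref{eq:duality} is attained;
\item every optimal model has bounded deviation;
\item some calibrated model has bounded deviation.
\end{enumerate}
If $\gamma_1$ is also unbounded in all directions, they are equivalent to a condition that does not involve the reference measures:
\begin{enumerate}[label={\rm(\alph*)},start=4]
\item there is $\pi\in\mathcal M_2(\mu)$ with $\oC(\pi)=c$ whose kernels $\pi_k^\omega$, $1\le k\le T$, are almost surely unbounded in all directions.
\end{enumerate}

\item Let $T=1$, and let $g_1$ be European and piecewise affine. For every $M$ there is $R$, depending only on $g_1$ and $M$, with the following property. For any $\mu$, $\gamma_1$ and $c$, if some calibrated model satisfies $|\eta_1|\le M$ almost surely, then $D_c$ has a minimizer of norm at most $R$.
\end{enumerate}
\end{theorem}

For $T=1$, the equivalence of (a), (b) and (c) requires no support condition on the reference measure. The proof of the theorem needs several lemmas, and we begin by penalizing the constraints.

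Fix $c\in\R^N$. By Lemma~\ref{lem:models}(ii), for each $n\ge1$ there is a model $Q^n$ minimizing $I(Q)+\frac n2|\oC(Q)-c|^2$. Put
\begin{equation}\label{eq:lambda-n}
c^n:=\oC(Q^n),\qquad\lambda^n:=n(c^n-c),\qquad e_n:=I(Q^n)+n|c^n-c|^2 .
\end{equation}
The functions $v_k,\varphi_k,a_k$ associated with $\lambda^n$ are denoted by $v_k^n,\varphi_k^n,a_k^n$.

\begin{lemma}\label{lem:penalty}
Every model $Q$ satisfies
\begin{equation}\label{eq:vi}
I(Q)+\lambda^n\cdot(\oC(Q)-c)\ge e_n\ge0,
\end{equation}
and the first inequality is an equality for $Q=Q^n$. Moreover, $D_c\ge V(c)$ on $\R^N$ and $D_c(\lambda^n)\to V(c)$. If $c\in\mathcal C$, every limit point of $(\lambda^n)$ minimizes $D_c$.
\end{lemma}

\begin{proof}
The functionals $I$ and $\oC$ are linear. Differentiating the penalized functional along $(1-t)Q^n+tQ$ at $t=0$ gives \eqref{eq:vi}. Equality at $Q^n$ is the definition of $e_n$. By \eqref{eq:lagrange}, $D_c(\lambda^n)=\kappa-e_n$.

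Restricting the infimum in \eqref{eq:lagrange} to calibrated models gives $D_c\ge V(c)$. In particular, $e_n\le\kappa-V(c)$. If $\liminf e_n=\infty$, then $D_c(\lambda^n)\to-\infty=V(c)$. Otherwise, take a subsequence realizing the lower limit. Along it $I(Q^n)$ is bounded and $c^n\to c$. Lemma~\ref{lem:models} then yields a calibrated model $Q$ with $\kappa-V(c)\le I(Q)\le\liminf e_n$. Hence $e_n\to\kappa-V(c)$ in both cases.

If $\lambda$ is a limit point of $(\lambda^n)$, passing to the limit in \eqref{eq:vi} and using \eqref{eq:lagrange} gives $D_c(\lambda)\le V(c)$.
\end{proof}

To prove attainment, we must bound $(\lambda^n)$. The next two lemmas are deterministic and will control the first block $\lambda_1^n$.

Let $g:\R^d\to\R^m$ be piecewise affine. For $\beta=(b,\alpha)\in\R^m\times\R^d$ put
\[
f_\beta(y):=b\cdot g(y)+\alpha\cdot y ,
\]
and fix $L$ such that $\Lip f_\beta\le L|\beta|$. For each cell $P$ of $g$, choose a point $y_P\in P$ and an orthonormal basis of the linear space parallel to $P$. Let $\mathcal L$ be the finite set consisting of the linear functionals
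\[
\beta\mapsto\partial_ef_\beta(y_P),\qquad\beta\mapsto f_\beta(y_P)-f_\beta(y_{P'}),
\]
where $P,P'$ are cells and $e$ runs through the basis chosen for $P$.

\begin{lemma}\label{lem:gap}
Let $A\ge1$. Suppose that for each $\ell\in\mathcal L$, either $\ell(\beta)=0$ or $|\ell(\beta)|>8A^2$. Let $y^0\in\R^d$, let $w$ be $A$-Lipschitz, and let $y$ minimize $G:=\frac12|\cdot-y^0|^2+w+f_\beta$. Then $f_\beta(y)\le f_\beta(y^0)$.
\end{lemma}

\begin{proof}
Write $f=f_\beta$, normalize $w(y^0)=0$, and suppose that $f(y)>f(y^0)$. The inequality $G(y)\le G(y^0)$ gives $\frac12|y-y^0|^2<A|y-y^0|$, so $|y-y^0|<2A$. Let $P$ be the cell containing $y$. Perturbing $y$ inside $P$ in the directions $\pm e$ gives
\[
|\partial_ef(y_P)|\le|y-y^0|+A<3A
\]
for every basis vector $e$ of $P$. By hypothesis these derivatives vanish, so $f$ is constant on $P$.

Let $y'$ minimize $f+|\cdot-y^0|^2$, and put $r=|y'-y^0|$. Then $f(y')+r^2\le f(y^0)<f(y)$. On the other hand,
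\[
f(y)-\frac12A^2\le G(y)\le G(y')\le f(y')+\frac12r^2+Ar .
\]
Together these give
\[
r^2<f(y)-f(y')\le\frac12(r+A)^2 .
\]
It follows that $r<A/(\sqrt2-1)<3A$, and then that $0<f(y)-f(y')\le8A^2$.

Let $P'$ be the cell containing $y'$. Perturbing $y'$ inside $P'$ gives $|\partial_ef(y_{P'})|\le2r<6A$ for every basis vector $e$ of $P'$. So $f$ is constant on $P'$ as well. Therefore $f(y_P)-f(y_{P'})=f(y)-f(y')$ lies in $(0,8A^2]$, contrary to the hypothesis.
\end{proof}

In the next lemma, $p$ plays the role of the multiplier of the martingale constraint, which varies with the starting point. It is essential that $b$ does not depend on $p$, and that $\alpha$ does not depend on $y^0$ or $w$.

\begin{lemma}\label{lem:uniform}
For every $M$ there is $R=R(g,M)$ with the following property. For each $\lambda\in\R^m$ with $|\lambda|>R$ there is $b\in\R^m$ with $b\cdot\lambda>0$ such that, for each $p\in\R^d$, some $\alpha\in\R^d$ satisfies
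\begin{equation}\label{eq:comparison}
b\cdot g(y)+\alpha\cdot y\le b\cdot g(y^0)+\alpha\cdot y^0
\end{equation}
whenever $y^0\in\R^d$, $w$ is $M$-Lipschitz, and $y$ minimizes $\frac12|\cdot-y^0|^2+w+f_{(\lambda,p)}$.
\end{lemma}

\begin{proof}
A sequence at bounded distance from each of finitely many linear subspaces is at bounded distance from their intersection. Indeed, the sum of the distances is a norm on the quotient by the intersection. We use this fact twice.

Let $\mathcal W$ be the finite family of common kernels of subsets of $\mathcal L$, the empty subset giving the whole space. Let $\pr:\R^m\times\R^d\to\R^m$ be the first projection. If the lemma fails, there is a sequence $\lambda^{(i)}$ with $|\lambda^{(i)}|\to\infty$ for which no suitable $b$ exists. Passing to a subsequence, we may assume that for each $W\in\mathcal W$ the sequence $\dist(\lambda^{(i)},\pr W)$ either is bounded or tends to infinity.

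Let $E$ be the intersection of those spaces $\pr W$ for which it is bounded, and let $b^{(i)}$ be the orthogonal projection of $\lambda^{(i)}$ onto $E$. Then $\lambda^{(i)}-b^{(i)}$ is bounded, so $b^{(i)}\cdot\lambda^{(i)}=|b^{(i)}|^2>0$ for large $i$. Since $b^{(i)}$ is not suitable, there is $p^{(i)}$ for which no $\alpha$ has the required property.

Put $\theta^{(i)}=(\lambda^{(i)},p^{(i)})$. Passing to a further subsequence, we may assume that for each $\ell\in\mathcal L$ the sequence $|\ell(\theta^{(i)})|$ either is bounded or tends to infinity. Let $W\in\mathcal W$ be the common kernel of the functionals of the first kind, and let $\bar\theta^{(i)}$ be the orthogonal projection of $\theta^{(i)}$ onto $W$. Then $\theta^{(i)}-\bar\theta^{(i)}$ is bounded. In particular, $\dist(\lambda^{(i)},\pr W)$ does not tend to infinity. Hence $E\subset\pr W$, and so $b^{(i)}\in\pr W$.

Choose a linear right inverse $s:\pr W\to W$ of $\pr$, and set
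\[
\beta^{(i)}:=\bar\theta^{(i)}+s\big(b^{(i)}-\pr\bar\theta^{(i)}\big)\in W .
\]
Then $\beta^{(i)}=(b^{(i)},\alpha^{(i)})$ for some $\alpha^{(i)}$. The difference $\theta^{(i)}-\beta^{(i)}$ is bounded, because both $b^{(i)}$ and $\pr\bar\theta^{(i)}$ are at bounded distance from $\lambda^{(i)}$. For each $\ell\in\mathcal L$, therefore, either $\ell(\beta^{(i)})=0$ for all $i$, or $|\ell(\beta^{(i)})|\to\infty$.

Let $A=1+M+L\sup_i|\theta^{(i)}-\beta^{(i)}|$. For large $i$, the vector $\beta^{(i)}$ satisfies the hypothesis of Lemma~\ref{lem:gap}. For any $M$-Lipschitz $w$, apply that lemma to the $A$-Lipschitz function $w+f_{\theta^{(i)}-\beta^{(i)}}$. It shows that $\alpha^{(i)}$ has the required property, which contradicts the choice of $p^{(i)}$.
\end{proof}

\begin{lemma}\label{lem:first}
Let the payoffs be European and piecewise affine. Suppose that a calibrated model $Q^0$ satisfies $|\eta_1|\le M_0$ almost surely, and that $\Lip v_1^n\le M_1$. Then $|\lambda_1^n|\le R(g_1,M_0+M_1)$.
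\end{lemma}

\begin{proof}
Suppose not, and let $b$ be the vector that Lemma~\ref{lem:uniform} assigns to $\lambda_1^n$. Fix $x$ outside a suitable $\mu$-null set. The conditional laws of $(X_1,Z_1)$ given $X_0=x$, under $Q^n$ and under $Q^0$, both have second marginal $\gamma_1$. Glue them along this marginal to obtain a triple $(Y,Y^0,Z)$. Then $\E Y=\E Y^0=x$, and $\eta^0:=Y^0-x-Z$ satisfies $|\eta^0|\le M_0$.

By Lemma~\ref{lem:penalty}, property \eqref{eq:prox} holds for $Q^n$ and $\lambda^n$. With $p=x-a_1^n(x)$ we have
\[
\frac12|y-a_1^n(x)-Z|^2=\frac12|y-Y^0|^2+(\eta^0+p)\cdot y+\text{terms independent of }y .
\]
So $Y$ almost surely minimizes $\frac12|\cdot-Y^0|^2+w+f_{(\lambda_1^n,p)}$, where $w(y)=v_1^n(y)+\eta^0\cdot y$ is $(M_0+M_1)$-Lipschitz. By \eqref{eq:comparison}, there is a nonrandom $\alpha$ such that
\[
b\cdot g_1(Y)+\alpha\cdot Y\le b\cdot g_1(Y^0)+\alpha\cdot Y^0\qquad\text{almost surely}.
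\]
The terms containing $\alpha$ cancel on taking expectations. Thus
\[
\E_{Q^n}[b\cdot g_1(X_1)\mid X_0=x]\le\E_{Q^0}[b\cdot g_1(X_1)\mid X_0=x]
\]
for $\mu$-almost every $x$. Integrating gives $b\cdot(c_1^n-c_1)\le0$. By \eqref{eq:lambda-n}, this contradicts $b\cdot\lambda_1^n>0$.
\end{proof}

After the first period, $Q^n$ and $Q^0$ no longer start from the same point, and a different argument is needed.

\begin{lemma}\label{lem:later}
Let the payoffs be European and piecewise affine, and let $1\le k\le T$. Suppose that, under some calibrated model $Q^0$, the conditional law of $X_k$ given $\F_{k-1}$ is almost surely unbounded in all directions. If $(\lambda_j^n)_n$ is bounded for every $j>k$, then $(\lambda_k^n)_n$ is bounded.
\end{lemma}

\begin{proof}
Suppose that, along a subsequence, $R_n:=|\lambda_k^n|\to\infty$ and $\lambda_k^n/R_n\to b$. Put $f=b\cdot g_k$.

\emph{Step 1: subtracting an affine function.}
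Take $B\in\F_{k-1}$ and a centred $\zeta\in\mathcal P_2(\R^d)$. Define a model $Q$ by changing $Q^0$ on the event $B$, after time $k-1$, as follows. Draw $X_k-X_{k-1}\sim\zeta$ and $Z_k,\dots,Z_T$ independently of each other and of the past, and keep $X$ constant after time $k$. The prices of maturities $j<k$ are still $c_j$. Dividing \eqref{eq:vi} by $R_n$ and passing to the limit, we get $\E_Qf(X_k)\ge\E_{Q^0}f(X_k)$. Since $B$ is arbitrary,
\[
\E_{Q^0}[f(X_k)\mid\F_{k-1}]\le\int f(X_{k-1}+\xi)\,\zeta(d\xi)\qquad Q^0\text{-almost surely}.
\]
The centred measures in $\mathcal P_2(\R^d)$ form a separable space for $W_2$, and $f$ is Lipschitz. Hence one null set serves for all $\zeta$.

Let $\check f(y)$ be the infimum of $\int f\,d\rho'$ over all $\rho'\in\mathcal P_2(\R^d)$ with mean $y$. Fixing one typical history, we obtain a measure $\rho\in\mathcal P_2(\R^d)$ that is unbounded in all directions, has some mean $x$, and satisfies $\int f\,d\rho=\check f(x)$. The function $\check f\le f$ is convex and finite at $x$. Since $x$ is the midpoint of $y$ and $2x-y$, it is finite at every $y$. Let $l$ be an affine function supporting $\check f$ at $x$. Then
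\[
h:=f-l\ge0,\qquad\int h\,d\rho=0 .
\]

\emph{Step 2: the zero set.}
Let $S=\{h=0\}$. We claim that there are $r,\delta>0$ such that
\begin{equation}\label{eq:error}
\dist(y,S)\le r\quad\text{and}\quad h(y)\ge\delta\dist(y,S)\qquad\text{for all }y\in\R^d .
\end{equation}
Let $\{\mathbf n_i\cdot y=\tau_i\}$ be the hyperplanes defining the cells of $g_k$. Suppose that $|\mathbf n_i\cdot y|>|\tau_i|$ for all $i$. Then the cell of $y$ is open and contains $y+\Gamma$, where
\[
\Gamma=\{e:(\mathbf n_i\cdot e)(\mathbf n_i\cdot y)>0\text{ for all }i\}
\]
is a nonempty open convex cone. This cell has positive $\rho$-measure, so it contains a zero of $h$. As $h$ is affine and nonnegative on the cell, it vanishes there identically.

Thus $\R^d\setminus S$ is covered by the finitely many slabs $\{|\mathbf n_i\cdot y|\le|\tau_i|\}$. Their intersection with a ball of radius $r$ has volume $O(r^{d-1})$, uniformly in the centre. This gives the first bound in \eqref{eq:error} for large $r$.

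It suffices to prove the second bound on the closure $\overline P$ of each cell. The nonnegative affine function $h$ attains its minimum on the polyhedron $\overline P$. If the minimum is positive, the second bound follows from the first. If it is zero, we use Hoffman's theorem \cite{Hoffman}: the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. For the system describing $\overline P\cap\{h\le0\}$, it gives $\dist(y,S)\le Ch(y)$ on $\overline P$.

\emph{Step 3: exact penalization.}
By Lemma~\ref{lem:dpp}(i), $\Lip v_k^n$ is bounded. Hence
\[
\varphi_k^n=R_nl+R_nh+w_n,\qquad A_n:=\Lip w_n=o(R_n).
\]
We absorb the affine term into the square in \eqref{eq:prox}. Then, $Q^n$-almost surely, $X_k$ minimizes $\frac12|\cdot-u|^2+R_nh+w_n$ for some $u\in\R^d$.

Let $y$ be any such minimizer. Comparing it with a point of $S$ within distance $r$ of $u$, we get
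\[
\frac12|y-u|^2\le\frac12r^2+A_n(|y-u|+r),
\]
and so $|y-u|\le r+2A_n$. Now put $t=\dist(y,S)\le r$ and compare $y$ with a nearest point of $S$. This gives
\[
R_n\delta t\le t|y-u|+\frac12t^2+A_nt\le t\,(2r+3A_n).
\]
For large $n$ we have $R_n\delta>2r+3A_n$, and therefore $t=0$, whatever the value of $u$.

Thus $h(X_k)=0$ almost surely under $Q^n$. The expectation of $l(X_k)$ is the same in all models, so
\[
b\cdot\lambda_k^n=n\,b\cdot(c_k^n-c_k)=-n\,\E_{Q^0}h(X_k)\le0 .
\]
This contradicts $b\cdot\lambda_k^n/R_n\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Formula \eqref{eq:duality} is contained in Lemma~\ref{lem:penalty}. The existence statements follow from Lemma~\ref{lem:models}.

(ii) Assume (a). Let $\lambda$ minimize $D_c$, and let $Q$ be an optimal model. Then $I(Q)=\kappa-V(c)=\kappa-D_c(\lambda)$, so $Q$ attains the infimum in \eqref{eq:lagrange} and satisfies \eqref{eq:prox}. By Lemma~\ref{lem:dpp}(i), $L_k:=\Lip\varphi_k$ is finite. A minimizer $y$ of $\frac12|\cdot-u|^2+\varphi_k$ satisfies $|y-u|\le L_k$, as one sees by moving $y$ slightly towards $u$. Hence
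\[
|X_k-a_k(X_{k-1})-Z_k|\le L_k .
\]
Conditioning on $\F_{k-1}$ gives $|X_{k-1}-a_k(X_{k-1})|\le L_k$. Therefore $|\eta_k|\le2L_k$, which is (b). This implication does not use the assumption on the reference measures.

Condition (b) implies (c), because an optimal model exists.

Assume (c), and let $Q^0$ be a calibrated model with bounded deviation. By \eqref{eq:stable}, applied conditionally on $\F_{k-1}$, it satisfies the hypothesis of Lemma~\ref{lem:later} for every $k\ge2$. Applying that lemma for $k=T,T-1,\dots,2$, we find that $(\lambda_k^n)_n$ is bounded for all $k\ge2$. Then $\sup_n\Lip v_1^n<\infty$ by Lemma~\ref{lem:dpp}(i), and Lemma~\ref{lem:first} shows that $(\lambda_1^n)_n$ is bounded too. Lemma~\ref{lem:penalty} now gives (a).

Let $\gamma_1$ also be unbounded in all directions. If (c) holds, then by \eqref{eq:stable} the conditional law of $X_k$ given $\F_{k-1}$ is almost surely unbounded in all directions, for every $k\ge1$. The conditional laws given $X_{0:k-1}$ are mixtures of these, which gives (d). If (d) holds, let $Q^0$ be the model in which $X\sim\pi$ is independent of $(Z_1,\dots,Z_T)$. Lemma~\ref{lem:later}, applied for $k=T,\dots,1$, shows that $(\lambda^n)$ is bounded, and (a) follows.

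(iii) Here $v_1^n=0$. Lemma~\ref{lem:first} gives $|\lambda^n|\le R(g_1,M)$ for all $n$, and every limit point minimizes $D_c$.
\end{proof}

The construction of the optimizer in \cite[Corollary 3.6]{KNS} extends to every price vector at which the dual is attained.

\begin{corollary}\label{cor:structure}
Let the payoffs be European, let all $\gamma_k$ be absolutely continuous, and let $\lambda$ minimize $D_c$, where $c\in\mathcal C$. Then the optimal model is unique and is given by
\begin{equation}\label{eq:structure}
X_k=\nabla H_k\big(a_k(X_{k-1})+Z_k\big),\qquad1\le k\le T .
\end{equation}
In particular, \eqref{eq:primal} has a unique solution, and this solution is Markov.
\end{corollary}

\begin{proof}
As in the preceding proof, an optimal model satisfies \eqref{eq:prox}. This says that $X_k$ attains the supremum defining $H_k(a_k(X_{k-1})+Z_k)$, so $X_k$ is a subgradient of $H_k$ at that point. The finite convex function $H_k$ is differentiable Lebesgue-almost everywhere. Since $Z_k$ has a density and is independent of $X_{k-1}$, we obtain \eqref{eq:structure}. The last assertion follows from Lemma~\ref{lem:models}(i).
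\end{proof}

We now make the criterion explicit for calls on one asset. Let $d=1$, and write $C_\rho(t)=\int(y-t)_+\,\rho(dy)$. Recall that a convex function $C$ with $C(t)-(m-t)_+\to0$ as $|t|\to\infty$ equals $C_\rho$ for a probability measure $\rho$ of mean $m$. By Strassen's theorem \cite{Strassen}, two measures $\rho,\rho'$ with equal means and $C_\rho\le C_{\rho'}$ admit a martingale coupling. The following construction is a variant of the one in \cite[Proposition 2.2]{KNS}.

\begin{lemma}\label{lem:bounded-step}
Let $\rho,\nu\in\mathcal P_2(\R)$ have the same mean $m$, and let $C_\rho\le C_\nu$ on a finite set $\mathcal K$. Then there is a martingale pair $(X,Y)$ with $X\sim\rho$ and $Y-X\in L^\infty$ such that $C_{\Law(Y)}=C_\nu$ on $\mathcal K$ and $C_{\Law(Y)}\le\max(C_\rho,C_\nu)$ on $\R$.
\end{lemma}

\begin{proof}
For $K\in\mathcal K$, let $l_K$ be a supporting line of $C_\nu$ at $K$. Put $C=\max(C_\rho,\max_Kl_K)$. Then $C$ is convex, $C=C_\nu$ on $\mathcal K$, and $C\le\max(C_\rho,C_\nu)$.

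Each $l_K$ is affine and lies below $C_\nu$, and $C_\nu(t)-(m-t)_+\to0$ as $|t|\to\infty$. Hence $l_K(t)\le(m-t)_+\le C_\rho(t)$ for large $|t|$. So there is an integer $j\ge1$ such that $C(t)=C_\rho(t)$ for $|t|\ge j$. In particular, $C$ is a call function, and there is a martingale pair $(X,Y)$ with $X\sim\rho$ and $C_{\Law(Y)}=C$.

For $|t|\ge j$, equality holds in the conditional Jensen inequality. Thus $\E[(Y-t)_+|X]=(X-t)_+$, and also $\E[(t-Y)_+|X]=(t-X)_+$. Almost surely, then, $X\le t$ implies $Y\le t$, and $X\ge t$ implies $Y\ge t$. Using this for all integers $t$ with $|t|\ge j$ gives $|Y-X|\le2j$.
\end{proof}

We combine this lemma with a first step that reproduces the tails of the reference increment. For $r>0$ put
\[
\chi_r(z)=(z-r)_+-(-z-r)_+,\qquad U_k^r=\chi_r(Z_k)-\E\chi_r(Z_k).
\]
Then $U_k^r$ is centred, $U_k^r-Z_k$ is bounded, and $\E|U_k^r|\to0$ as $r\to\infty$. Suppose that $X_k$ is obtained from $X_{k-1}+U_k^r$ by a transition as in Lemma~\ref{lem:bounded-step}, using independent randomness. Then $\E[X_k|\F_{k-1}]=X_{k-1}$, and $\eta_k$ is bounded.

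\begin{corollary}\label{cor:one}
Let $d=T=1$ and $\mu,\gamma\in\mathcal P_2(\R)$. Let the payoffs be $(y-K_i)_+$, $1\le i\le N$, with admissible prices $c_1,\dots,c_N$. Call the strike $K_i$ \emph{tight} if $c_i=C_\mu(K_i)$. Then \eqref{eq:KNS} holds, and the infimum is attained if and only if every tight strike $K$ satisfies both of the following conditions:
\begin{enumerate}[label={\rm(\arabic*)}]
\item if $\supp\gamma$ is unbounded above, then $K<\inf\supp\mu$;
\item if $\supp\gamma$ is unbounded below, then $K>\sup\supp\mu$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, we must decide when a calibrated model with bounded deviation exists.

Suppose that a calibrated model has $|\eta_1|\le M$, and let $K$ be tight. Equality in Jensen's inequality gives
\[
(X_0-K)_+=\E[(X_1-K)_+\mid X_0]\ge C_\gamma(K+M-X_0).
\]
By continuity, $(x-K)_+\ge C_\gamma(K+M-x)$ for all $x\in\supp\mu$. If $\supp\gamma$ is unbounded above, the right side is positive, so the closed set $\supp\mu$ lies in $(K,\infty)$. This is (1). Condition (2) follows in the same way, using puts.

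Conversely, assume (1) and (2). Let $\nu$ be the terminal law of any calibrated model, and let $\rho=\Law(X_0+U_1^r)$. By Lemma~\ref{lem:bounded-step}, it is enough to find $r$ such that $C_\rho(K_i)\le c_i$ for all $i$. At strikes that are not tight this holds for large $r$, because $C_\rho\le C_\mu+\E|U_1^r|$.

If a tight strike $K$ exists, then (1) and (2) force $\supp\gamma$ to be bounded on at least one side. If it is bounded on both sides, then $\rho=\mu$ for large $r$. Suppose that it is bounded only below. For large $r$ we have $U_1^r\ge-C_\gamma(r)$, and $C_\gamma(r)\to0$. By (1), $X_0+U_1^r\ge K$ for large $r$, and so $C_\rho(K)=\E X_0-K=C_\mu(K)$. The remaining case is symmetric.
\end{proof}

By \cite[Proposition 2.2]{KNS}, a vector is interior to $\mathcal C$ exactly when no strike is tight and the slopes $s_i=(c_{i+1}-c_i)/(K_{i+1}-K_i)$ between consecutive strikes satisfy $-1<s_1<\dots<s_{N-1}<0$. Corollary~\ref{cor:one} shows that strictness of the slope inequalities plays no role in attainment.

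\begin{corollary}\label{cor:many}
Let $d=1$, and let every $\supp\gamma_k$ be unbounded above and below. Let the payoffs of maturity $k$ be the calls with strikes in a finite set $\mathcal K_k$, and let $c\in\mathcal C$. Then $D_c$ has a minimizer if and only if some calibrated martingale has marginals $\nu_0=\mu,\nu_1,\dots,\nu_T$ with
\begin{equation}\label{eq:calendar}
C_{\nu_{k-1}}(K)<C_{\nu_k}(K)\qquad\text{for all }1\le k\le T,\ K\in\mathcal K_k .
\end{equation}
If all maturities have the same strikes $K_i$, with prices $c_{k,i}$, the condition reads
\[
C_\mu(K_i)<c_{1,i}<\dots<c_{T,i}\qquad\text{for all }i .
\]
\end{corollary}

\begin{proof}
If $D_c$ has a minimizer, take $\pi$ as in Theorem~\ref{thm:main}(ii)(d). Its kernels charge both sides of every strike, so Jensen's inequality is strict and \eqref{eq:calendar} holds.

Conversely, choose $\varepsilon>0$ such that $C_{\nu_{k-1}}+T\varepsilon\le C_{\nu_k}$ on $\mathcal K_k$ for all $k$. We construct a model inductively, maintaining the bound $C_{\Law(X_k)}\le C_{\nu_k}+k\varepsilon$ on $\R$. It holds for $k=0$. At step $k$, choose $r$ with $\E|U_k^r|\le\varepsilon$, and put $\rho=\Law(X_{k-1}+U_k^r)$. Then $C_\rho\le C_{\nu_{k-1}}+k\varepsilon$. Hence $C_\rho\le C_{\nu_k}$ on $\mathcal K_k$ and $C_\rho\le C_{\nu_k}+k\varepsilon$ on $\R$. Lemma~\ref{lem:bounded-step}, applied to $\rho$ and $\nu_k$, produces $X_k$ with the prescribed prices and the required bound. The resulting model is calibrated and has bounded deviation, so Theorem~\ref{thm:main} applies.
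\end{proof}

The following examples, all with $d=1$, show that the hypotheses of Theorem~\ref{thm:main} cannot be dropped.

\begin{example}[Quadratic growth can create a gap]
Let $T=1$ and $\mu=\delta_0$, and let $\gamma_1$ be uniform on $[-1,1]$. Take
\[
g_1(y)=\big((y-1)_+,\ |y|+8(y-1)_+^2\big),\qquad c=(0,1).
\]
Calibration means that $X_1\le1$ and $\E|X_1|=1$, which is achieved by $X_1=\pm1$. Since $\E|Z_1|=\frac12$, every calibrated model has $I\ge\frac18$.

Let $Q_n$ be the model in which $X_1=Z_1$, except on an independent event of probability $1/(8n^2)$, on which $X_1=\pm n$ with an independent fair sign. Then $\oC(Q_n)\to c$ and $I(Q_n)\to\frac1{16}$. The function $H_1$ may now be infinite, but its definition still gives
\[
D_c(\lambda)\ge\kappa-I(Q_n)-\lambda\cdot(\oC(Q_n)-c).
\]
Hence $\inf D_c\ge\kappa-\frac1{16}>\kappa-\frac18\ge V(c)$.
\end{example}

\begin{example}[Smooth or path-dependent payoffs]
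Let $T=1$, $\gamma_1=\frac12(\delta_{-1}+\delta_1)$ and $c=0$. Consider the following two cases:
\begin{enumerate}[label={\rm(\arabic*)}]
\item $\mu=\delta_0$ and $g_1(x_1)=\sqrt{1+x_1^2}-1$;
\item $\mu$ is uniform on $[0,1]$ and $g_1(x_0,x_1)=\min(|x_0|,|x_1-x_0|)$.
\end{enumerate}
The first payoff is European and Lipschitz. The second is piecewise affine in $(x_0,x_1)$. In both cases the only calibrated model is $X_1=X_0$, which has bounded deviation and $I=\frac12$.

Take $X_1=\varepsilon Z_1$ in case (1), and $X_1=X_0+Z_1\mathbf 1_{\{X_0<\varepsilon\}}$ in case (2). For $0<\varepsilon<1$ these models have $I\le\frac12-\frac\varepsilon2$ and $0\le\oC\le\frac12\varepsilon^2$. By \eqref{eq:lagrange}, $D_0(\lambda)>V(0)$ for every $\lambda$.
\end{example}

\begin{example}[A one-sided reference at the second maturity]
Let $T=2$, $\mu=\delta_4$ and $\gamma_1=\frac12(\delta_{-4}+\delta_4)$. Let $Z_2+1$ be exponentially distributed with mean one. Take $g_1(y)=(2-|y-2|)_+$, $g_2(y)=(-y)_+$ and $c=0$. Calibration means that $X_2\ge0$ and $X_1\in\{0\}\cup[4,\infty)$. The model $X_1=4$, $X_2=4+Z_2$ is calibrated and has bounded deviation.

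A calibrated model that does not charge $\{X_1=0\}$ has $X_1=4$, and so $I\ge8$. On the other hand, the model $X_1=4+Z_1$, $X_2=X_1+Z_2\mathbf 1_{\{X_1=8\}}$ is calibrated and has $I=\frac14$. Every optimal model therefore charges $\{X_1=0\}$. On this event $X_2=0$, so $\eta_2=-Z_2$ is unbounded. Thus (c) holds and (b) fails. Since (a) implies (b) for all reference measures, the dual is not attained.
\end{example}

We do not know whether (c) implies (a) when $T\ge2$ and $\gamma_2,\dots,\gamma_T$ have bounded support.

\section{Connection to Bass martingales and the MBB problem}\label{sec:mbb}

Fix times $0=t_0<\dots<t_T$ and let $\gamma_k=\mathcal N(0,(t_k-t_{k-1})\mathrm{Id})$. Let the payoffs be European and piecewise affine. By a \emph{calibrated It\^o martingale} we mean a square-integrable martingale $M_t=M_0+\int_0^t\sigma_s\,dB_s$ on $[0,t_T]$ with $M_0\sim\mu$ and $\E g_k(M_{t_k})=c_k$ for all $k$. Here $B$ is a standard $d$-dimensional Brownian motion with respect to some filtration $(\mathcal G_t)$, and matrices carry the Hilbert--Schmidt norm.

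\begin{theorem}\label{thm:bass}
Let $c\in\mathcal C$. Then $D_c$ has a minimizer if and only if some calibrated It\^o martingale satisfies
\begin{equation}\label{eq:tube}
\sup_{t\le t_T}|M_t-M_0-B_t|\in L^\infty .
\end{equation}
Suppose that $\lambda$ is a minimizer. Let $M_0\sim\mu$ be independent of $B$, and let $(\mathcal G_t)$ be the augmented filtration generated by $M_0$ and $B$. Then the formula
\begin{equation}\label{eq:bass}
M_t=\E\big[\nabla H_k\big(a_k(M_{t_{k-1}})+B_{t_k}-B_{t_{k-1}}\big)\,\big|\,\mathcal G_t\big],\qquad t_{k-1}<t\le t_k,
\end{equation}
defines a calibrated It\^o martingale that satisfies \eqref{eq:tube}. It minimizes $\frac12\E\int_0^{t_T}|\sigma_t-\mathrm{Id}|^2dt$ among all calibrated It\^o martingales, and the minimum equals $\kappa-V(c)$.
\end{theorem}

\begin{proof}
Any calibrated It\^o martingale defines a calibrated model $Q$ through $X_k=M_{t_k}$ and $Z_k=B_{t_k}-B_{t_{k-1}}$. By It\^o's isometry,
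\begin{equation}\label{eq:ito}
\frac12\E\int_0^{t_T}|\sigma_t-\mathrm{Id}|^2dt=I(Q)\ge\kappa-V(c).
\end{equation}
Under \eqref{eq:tube} this model has bounded deviation, so $D_c$ has a minimizer by Theorem~\ref{thm:main}.

Conversely, let $\lambda$ be a minimizer. Define $X$ by \eqref{eq:structure}, with $X_0=M_0$ and $Z_k=B_{t_k}-B_{t_{k-1}}$. By Corollary~\ref{cor:structure}, this is the optimal model. Since $Z_k$ is independent of $\mathcal G_{t_{k-1}}$, the process $X$ is also a $(\mathcal G_{t_k})$-martingale. Hence $M_t:=\E[X_T|\mathcal G_t]$ satisfies $M_{t_k}=X_k$ and coincides with \eqref{eq:bass}. By the martingale representation theorem it is a calibrated It\^o martingale, and it gives equality in \eqref{eq:ito}. Finally, $M_t-M_0-B_t=\E[\sum_k\eta_k\,|\,\mathcal G_t]$, which is bounded by Theorem~\ref{thm:main}(ii)(b).
\end{proof}

On each interval $[t_{k-1},t_k]$, the process \eqref{eq:bass} is a Bass martingale with convex potential $H_k$. Conze and Henry-Labord\`ere \cite{CH} concatenate Bass martingales between fully prescribed marginals. Here all the potentials are generated by the single vector $\lambda\in\R^N$ through \eqref{eq:recursion}, and \eqref{eq:tube} is the exact condition for an optimal $\lambda$ to exist.

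\end{document}
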